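# Minimax Variance without Symmetry: The Graphical Lasso and Partial Correlations under Small Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber's minimax variance theorem assumes symmetric contamination. We study maximal variances under arbitrary $\varepsilon$-contamination of the normal model, with the dimension $p$ fixed as the sample size grows. For $\varepsilon$ below an absolute constant, we construct one efficient covariance plug-in for the graphical lasso (Glasso) with the following property. The variance of every linear contrast is at most $1+(2+o(1))\varepsilon\log^2(1/\varepsilon)$ times its largest normal-theory variance at nearby parameters, uniformly in $p$ and the penalty. For the usual pairwise plug-ins, this factor can grow linearly in $p$. Where a contrast is smooth and nondegenerate, our estimator has the smallest leading term, as $\varepsilon\to0$, among all consistent estimators. For a Fisher-transformed partial correlation we find the minimax variance exactly, again for $\varepsilon$ below an absolute constant, and it does not depend on $p$. For normal location with known scale, we show that Huber's minimax value is unchanged without symmetry whenever $\varepsilon\le1/4$.

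## 1 Introduction

For a normal vector with covariance matrix $\Sigma$, the zeros of the precision matrix $\Omega=\Sigma^{-1}$ are the missing edges of the conditional independence graph. The Glasso (Yuan and Lin, 2007; Friedman et al., 2008) turns a covariance estimate $S$ into the sparse estimate

$$
T_\lambda(S)=\arg\min_{\Omega\succ0}\Big\{-\log\det\Omega+\operatorname{tr}(S\Omega)+\lambda\sum_{i\ne j}|\Omega_{ij}|\Big\}. \tag{1}
$$

Robust versions use a robust $S$, often assembled from pairwise correlations. Öllerer and Croux (2015) study their breakdown points, and Loh and Tan (2018) give error bounds. Louvet et al. (2022) obtain their influence functions and their variances at the uncontaminated model. They close by proposing a study of V-robustness, that is, of how these variances respond to contamination.

The basic result of this kind is due to Huber (1964), who minimised the largest asymptotic variance of a location estimator over the distributions $(1-\varepsilon)\Phi+\varepsilon H$ with $H$ symmetric. Its infinitesimal counterpart is the change-of-variance curve (Hampel et al., 1981), which Raymaekers and Rousseeuw (2021) apply to product-moment correlations at independence. Shevlyakov and Vilchevski (2002) obtain a minimax correlation estimator among distributions with independent principal components.

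Asymmetric contamination has been treated by letting it vanish with the sample size (Jaeckel, 1971), by confining it to the tails (Collins, 1976), or by optimising within M-estimators (Fraiman et al., 2001). Dimension-free bounds are known for the effect of contamination on the *bias* of a covariance estimator (Chen et al., 2018; Diakonikolas et al., 2019). We know of no corresponding bounds for its variance.

In this paper, we minimise the maximal variance when $H$ is unrestricted and the estimator is only required to be consistent at the normal model. For the Glasso we obtain a dimension-free bound with a sharp leading term. For partial correlations at small $\varepsilon$, and for Huber's own problem at $\varepsilon\le1/4$, we obtain exact solutions.

The approach treats a variance bound as a Lipschitz bound in the Hellinger geometry. That viewpoint, and the minimum Hellinger distance estimator on which we build, come from Beran (1977), Tamura and Boos (1986) and Donoho and Liu (1988). Our contribution is to determine the Lipschitz constants over contamination neighbourhoods.

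Section 2 defines the maximal variance and shows that pairwise plug-ins do not control it uniformly in $p$. Section 3 treats the Glasso, Section 4 gives the exact results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Maximal Variance of the Glasso

We set up the criterion in Section 2.1 and examine pairwise plug-ins in Section 2.2.

### 2.1 The Maximal Variance

Write $\theta=(\mu,\Sigma)$, with both components unknown. Let $\Phi_\theta$ be the normal distribution and $\phi_\theta$ its density. Let $\Delta(\theta,\theta')$ be the Riemannian distance defined by the Fisher information of this family. Put

$$
\mathcal N_\varepsilon(\theta)=\{(1-\varepsilon)\Phi_\theta+\varepsilon H:\ H\text{ any distribution on }\mathbb R^p\},\qquad \ell=\log(1/\varepsilon).
$$

For a real parameter $g(\theta)$, let $V_g(\theta)$ be its Cramér–Rao bound in the normal model. An estimator $T=(T_n)$, based on $n$ i.i.d. observations, is *consistent* if $T_n\to g(\theta)$ in probability under every $\Phi_\theta$. For a compact set $\mathcal K$ on which $V_g$ is continuous and positive, define

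$$
\operatorname{MV}_\varepsilon(T,\mathcal K)=\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal K}\ \sup_{F\in\mathcal N_\varepsilon(\theta)}\frac{n\operatorname{Var}_F(T_n)}{V_g(\theta)}. \tag{2}
$$

The suprema are taken before the limit in order to exclude superefficiency.

A *Glasso contrast* is $g(\theta)=\operatorname{tr}(WT_\lambda(\Sigma))$, for a symmetric matrix $W$ and $\lambda\ge0$. Single entries are examples. A contrast is locally Lipschitz. It is smooth wherever the optimality conditions at the zero entries of $T_\lambda(\Sigma)$ hold strictly.

Let $G$ be the symmetric gradient of $g$ in $\Sigma$, which Theorem 1 of Louvet et al. (2022) makes explicit. With the sample covariance as plug-in, the influence function is $(z-\mu)^\top G(z-\mu)-\operatorname{tr}(G\Sigma)$. We use

$$
V_g=2\|\Sigma^{1/2}G\Sigma^{1/2}\|_F^2,\qquad \gamma_g=\|\Sigma^{1/2}G\Sigma^{1/2}\|_{op},\qquad \kappa_g=\frac{4\gamma_g^2}{V_g}\le2 .
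$$

Thus $\gamma_g$ is the growth of this influence function, per unit of squared Mahalanobis distance, in the most influential direction.

All our lower bounds follow from an integrated Cramér–Rao inequality.

**Lemma 1.** *Let $\theta_t$, $0\le t\le t_1$, be a continuous curve in $\mathcal K$. Let $f_t\in\mathcal N_\varepsilon(\theta_t)$ be densities that equal $\phi_{\theta_t}$ at both endpoints. Suppose $\sqrt{f_t}$ is piecewise $C^1$ in $L^2$, and put $I(t)=4\|\partial_t\sqrt{f_t}\|^2$. Every consistent $T$ satisfies*

$$
|g(\theta_{t_1})-g(\theta_0)|\le \operatorname{MV}_\varepsilon(T,\mathcal K)^{1/2}\int_0^{t_1}\sqrt{V_g(\theta_t)I(t)}\,dt .
$$

### 2.2 Non-robustness of Pairwise Plug-ins

Consider a plug-in with entries $\hat\sigma_i\hat\sigma_j\hat r_{ij}$, built from a fixed univariate scale estimator and a fixed bivariate correlation estimator. Assume that both are consistent and asymptotically linear at normal distributions, with square-integrable influence functions. Assume also that the influence function of $\hat r$ at correlation $1/2$ is not of the form $a(x)+b(y)$. This last condition holds for the Kendall, Spearman, Quadrant and Gaussian rank correlations.

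**Proposition 1.** *Let $0<\lambda<1/2$ and let $p$ be even. Let $\Sigma$ consist of $p/2$ diagonal $2\times2$ blocks with unit variances and correlation $1/2$, and let $g$ be the sum of the Glasso entries on the $p/2$ edges. There is $c>0$, independent of $p$ and $\varepsilon$, with the following property. At some $F\in\mathcal N_\varepsilon(\theta)$, the plug-in estimate is asymptotically normal around $g(\theta)$, and its asymptotic variance is $1+c\,\varepsilon(p-2)$ times that at $\Phi_\theta$.*

The contamination used here changes no bivariate margin, so it creates no asymptotic bias. The loss is entirely in the variance.

## 3 Maximal Variance of an Optimal Glasso Estimator

Section 3.1 shows that the dependence on $p$ can be removed. Section 3.2 shows that the leading term of the resulting bound cannot be improved.

### 3.1 Bounding the Variance via a Hellinger Plug-in

The plug-in fits a normal density to a slowly refined histogram by solving the minimum Hellinger distance equations. A correction removes the binning bias at the normal model. The construction uses none of $\varepsilon$, $\lambda$ and $W$.

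**Theorem 1.** *There are absolute constants $\varepsilon_0,C>0$ such that, for each $p\ge2$, some estimator $\hat\theta_n=(\hat\mu_n,\hat\Sigma_n)$ with $\hat\Sigma_n\succ0$ has the following properties.*

*(i) It is asymptotically normal and efficient at every $\Phi_\theta$.*

*(ii) Let $0<\varepsilon\le\varepsilon_0$ and let $g$ be any Glasso contrast. Uniformly over $\theta$ in compact sets and $F\in\mathcal N_\varepsilon(\theta)$, as $n\to\infty$, we have $P_F\{\Delta(\hat\theta_n,\theta)\le C\varepsilon\ell\}\to1$ and*

$$
n\operatorname{Var}_F g(\hat\theta_n)\le
\operatorname*{ess\,sup}_{\Delta(\theta',\theta)\le C\varepsilon\ell}
\Big\{(1+C\varepsilon\ell^{3/2})V_g(\theta')+4\gamma_g(\theta')^2\,\varepsilon\ell^2\Big\}+o(1). \tag{3}
$$

Since $4\gamma_g^2\le2V_g$, the expression in braces is at most $(1+2\varepsilon\ell^2+C\varepsilon\ell^{3/2})V_g(\theta')$. This factor does not involve the dimension, the graph, the penalty or the condition number. The theorem also covers parameters at which the selected graph changes.

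### 3.2 Optimality

**Theorem 2.** *Fix $p\ge2$ and a Glasso contrast $g$. Let $\mathcal K$ be a nonempty compact set that is the closure of its interior, and suppose that $g$ is $C^2$ with $V_g>0$ near $\mathcal K$. As $\varepsilon\to0$,*

$$
\inf_{T\text{ consistent}}\operatorname{MV}_\varepsilon(T,\mathcal K)=1+\Big(\max_{\mathcal K}\kappa_g+o(1)\Big)\varepsilon\log^2(1/\varepsilon).
$$

*The maximal variance of $g(\hat\theta_n)$ has the same expansion.*

The growth rate $\gamma_g$ of a non-robust influence function therefore determines the best variance available to any robust method. In particular, no consistent estimator has maximal variance $1+O(\varepsilon)$.

As an illustration, take the example $\Sigma_{ij}=2^{-|i-j|}$, $p=3$, of Louvet et al. (2022). As $\lambda\downarrow0$, the constants $\kappa_g$ of the entries $(1,1)$, $(2,2)$ and $(2,1)$ tend to $2$, $(22+8\sqrt7)/23$ and $9/5$.

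## 4 Exact Minimax Variances

Let $\zeta(\theta)=\operatorname{artanh}(-\Omega_{12}/\sqrt{\Omega_{11}\Omega_{22}})$ be the Fisher transform of a partial correlation, so that $V_\zeta=1$. For $p=2$ this is the transformed ordinary correlation. Write $\operatorname{MV}_\varepsilon(T)=\sup_{\mathcal K}\operatorname{MV}_\varepsilon(T,\mathcal K)$. With $K_0,K_1$ the modified Bessel functions of the second kind, define $k$ and $I_\varepsilon$ by

$$
\frac{\varepsilon}{1-\varepsilon}=\frac2\pi\int_k^\infty\frac{K_1(t)}t\,dt,\qquad
I_\varepsilon=(1-\varepsilon)\frac2\pi\int_0^k tK_1(t)\,dt. \tag{4}
$$

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $p\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$
\min_{T\text{ consistent for }\zeta}\operatorname{MV}_\varepsilon(T)=1/I_\varepsilon .
$$

*The minimum is attained by an estimator that is $\sqrt n$-consistent at the normal model.*

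The estimator replaces one Hellinger estimating function by that of a least informative density $f_0$. At Hellinger distance $x$ from $f_0$, bias and nuisance parameters raise its variance by $o(k^2)x^2$. The curvature of the sphere of root densities lowers it by a multiple of $k^2x^2$. For small $\varepsilon$ the second effect dominates, so that $f_0$ is exactly the worst case.

For Huber's original problem, a different argument gives an explicit range of $\varepsilon$. Consider the model $N(\theta,1)$ with $g(\theta)=\theta$, and replace (4) by Huber's equations

$$
\frac{\varepsilon}{1-\varepsilon}=\frac{2\phi(k)}k-2\Phi(-k),\qquad I_\varepsilon=(1-\varepsilon)(2\Phi(k)-1). \tag{5}
$$

**Theorem 4.** *In this location model, for $0<\varepsilon\le1/4$, the minimum of $\operatorname{MV}_\varepsilon(T)$ over consistent estimators is $1/I_\varepsilon$. It is attained by an estimator whose bias is $o(n^{-1/2})$ at every $F\in\mathcal N_\varepsilon(\theta)$ that is symmetric about $\theta$.*

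**Remark 1.** Huber's M-estimator does not attain this value. Let $\psi$ be the identity clipped at $\pm k$ and let $X\sim\Phi$. Distant one-sided contamination gives the estimator a bias $b>0$ and the asymptotic variance

$$
\frac{(1-\varepsilon)E\psi^2(X-b)+\varepsilon k^2}{\{(1-\varepsilon)P(|X-b|\le k)\}^2}.
$$

This expression equals $1/I_\varepsilon$ at $b=0$ and increases strictly with $b$.

**Remark 2.** Theorems 3 and 4 both fail for $\varepsilon$ near $1/2$. Any two neighbourhoods $\mathcal N_\varepsilon(\theta)$ and $\mathcal N_\varepsilon(\theta')$ intersect once $\varepsilon$ is close enough to $1/2$. Their centres are then joined by a path with $\int\sqrt{I(t)}\,dt\le2\pi$. By Lemma 1, the minimax variance diverges as $\varepsilon\uparrow1/2$, whereas $1/I_\varepsilon$ stays bounded.

## 5 Conclusion

Symmetry is not needed for a minimax variance theory. At small contamination levels, the variance of the Glasso can be protected at a cost that is free of the dimension and optimal to leading order. For partial correlations the cost is known exactly. The usual pairwise plug-ins offer no such guarantee.

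Three limitations remain. First, $p$ is fixed as $n\to\infty$, and we give no sample size at which the histogram-based estimators approach their limits. Second, we have not computed $\varepsilon_0$. Third, the criterion is variance: under asymmetric contamination a bias remains, which Theorem 1 bounds but does not claim to minimise. Whether (3) can be attained with $n$ polynomial in $p$ is open.

## Appendix A: Auxiliary Results

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue $L^2$. A subscript $\phi$ refers to $L^2$ of the standard normal density $\phi$. Put $v=\sqrt\phi$ and $v_\theta=\sqrt{\phi_\theta}$. Constants $C$ do not depend on $p$.

For densities, let $d(f,f')=2\arccos\langle\sqrt f,\sqrt{f'}\rangle\le\pi$. This is twice the length of the great-circle arc between their roots. Each point of the arc is a convex combination of the endpoints divided by a number at most one. Hence the arc stays in $\mathcal N_\varepsilon(\theta)$ if its endpoints do. Also, $\|\sqrt f-v_\theta\|^2\le2\varepsilon$ for $f\in\mathcal N_\varepsilon(\theta)$.

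### A.1 From Lipschitz Functionals to Estimators

Identify $\theta$ with $(\mu,\log\Sigma)$, and let $\mathcal K_j$ be the closed ball of radius $j$. Partition $\mathbb R^p$ into the cubes of side $2^{-m}$ in $[-m,m)^p$ and one outer cell. Let $\omega$ be the product Laplace density, and $\omega_c$ its conditional density on the cell $c$. Define the Markov kernel

$$
\Pi_mF=(1-1/m)\sum_cF(c)\,\omega_c+\omega/m .
$$

Let $F_n$ be the empirical distribution, and let $E_n$ be the event $\max_c|F_n(c)-F(c)|\le n^{-1/4}$.

**Lemma 2.** *Fix $j\ge10$ and any sufficiently large $m$. There is a sequence $\rho_n\to0$ such that the following hold for large $n$, uniformly over $0\le\varepsilon\le1/4$, $\theta\in\mathcal K_j$ and $F\in\mathcal N_\varepsilon(\theta)$.*

*(i) On $E_n$, we have $\Pi_mF_n\in\mathcal N_{\varepsilon+1/j}(\theta)$.*

*(ii) If $|T|\le B$ and $T$ is $L$-Lipschitz for $d$ on the densities in $\mathcal N_{\varepsilon+1/j}(\theta)$, then*

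$$
\{n\operatorname{Var}_FT(\Pi_mF_n)\}^{1/2}\le L+(L+B)\rho_n .
$$

**Proof.** On each inner cell, $\log(\phi_\theta/\omega)$ oscillates by $O(m2^{-m})$. On the outer cell, $\omega/m\ge\phi_\theta$ for large $m$. Thus $\Pi_m\Phi_\theta\ge(1-1/(2j))\phi_\theta$ for all $\theta\in\mathcal K_j$. The probabilities $\Phi_\theta(c)$ are bounded away from zero, so on $E_n$ we eventually have $F_n(c)\ge(1-\varepsilon-1/(2j))\Phi_\theta(c)$. This gives (i).

Let $x_n=(2\sqrt{F_n(c)})_c$ and $x=(2\sqrt{F(c)})_c$. Markov kernels contract $d$. So on $E_n$ the statistic is an $L(1+o(1))$-Lipschitz function of $x_n$ in Euclidean distance. Extend this function to the whole space with the same constant and bound (McShane, 1934). Since $nP(E_n^c)\to0$ by Hoeffding's inequality, the extension changes the scaled standard deviation by $B\cdot o(1)$.

The multinomial central limit theorem holds with convergence of second moments, uniformly on compact subsets of the open simplex. Hence $\sqrt n(x_n-x)$ can be coupled, with mean square error $o(1)$, to a centred normal vector with covariance $I-xx^\top/4\preceq I$. By the Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20), an $L$-Lipschitz function of such a vector has variance at most $L^2$. ∎

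### A.2 Calculus on the Normal Model

Let $p\ge2$. Let $\mathcal Q$ be the space of scores

$$
q(y)=h^\top y+\tfrac12(y^\top By-\operatorname{tr}B),\qquad B=B^\top .
$$

Then $\|q\|_\phi^2=|h|^2+\frac12\|B\|_F^2$. Put $\beta(q)=\|B\|_{op}\le\sqrt2\|q\|_\phi$. For $\|q\|_\phi=1$, diagonalising $B$ gives $\log E_\phi e^{tq}\le t^2/\{2(1-|t|\beta(q))\}$ when $|t|\beta(q)<1$. Hence

$$
P_\phi\{|q|>\beta(q)x+\sqrt{2x}\}\le2e^{-x}. \tag{6}
$$

For an affine vector field $\xi(y)=h+\frac12My$, put

$$
|\xi|^2=|h|^2+\tfrac12\|M\|_F^2,\qquad q_\xi=\xi^\top y-\operatorname{div}\xi,\qquad \mathcal D_\xi u=\xi^\top\nabla u+\tfrac12(\operatorname{div}\xi)u .
$$

The operator $\mathcal D_\xi$ is skew-adjoint, and $e^{-t\mathcal D_\xi}$ transports root densities along the flow of $\xi$. We have

$$
\mathcal D_\xi v=-\tfrac12q_\xi v,\qquad \mathcal D_\xi(qv)=(\xi^\top\nabla q-\tfrac12qq_\xi)v,\qquad \|\mathcal D_\xi(qv)\|\le C|\xi|\,\|q\|_\phi . \tag{7}
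$$

For the bound, note that $\xi^\top\nabla q$ is a constant plus an element of $\mathcal Q$, both of size at most $C|\xi|\|q\|_\phi$, and use (6) for fourth moments.

We standardise as follows. Let $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The leading $2\times2$ block of $\Omega$ is $De^{-\zeta A}D$ for a unique positive diagonal $D$. Take the upper triangular Cholesky factor of $\Omega$, and rotate its first two rows so that its leading block becomes $e^{-\zeta A/2}D$. Call the result $L_\theta$, so that $\Omega=L_\theta^\top L_\theta$. Let $U_\theta$ be the unitary operator taking the root density of $X$ to that of $Y=L_\theta(X-\mu)$.

When $\theta$ moves, $\dot Y=-\xi(Y)$ for an affine field with $M=-2\dot LL^{-1}$. Then $\dot U_\theta=\mathcal D_\xi U_\theta$, the score is $q_\xi(Y)$, and the Fisher speed is $\|q_\xi\|_\phi$. We write $\xi[q]$ for the field with score $q$.

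Outside its leading block, $M$ is upper triangular. With $Z=\operatorname{diag}(1,-1)$, its leading block has the form $\dot\zeta A+c_1I+c_2(Z\cosh\zeta+ZA\sinh\zeta)$, where $ZA$ is skew. So the skew part of $M$ is no larger in Frobenius norm than its symmetric part. Writing $s(y)=y_1y_2$, we obtain

$$
|\xi[q]|\le\sqrt2\|q\|_\phi,\qquad \dot\zeta=\langle q_\xi,s\rangle_\phi,\qquad \xi[s]=\xi_*:=\tfrac12(y_2,y_1,0,\dots,0)^\top . \tag{8}
$$

Next, if $\|v_\theta-v_{\theta'}\|$ is below an absolute constant, there is $b\in\mathcal Q$ with

$$
\|U_\theta v_{\theta'}-v-\tfrac12bv\|\le C\|b\|_\phi^2,\qquad \Delta(\theta,\theta')\le\|b\|_\phi\le C\|v_\theta-v_{\theta'}\|. \tag{9}
$$

Indeed, let $U_\theta v_{\theta'}$ be the root density of $N(\mu',e^B)$, and let $B$ have eigenvalues $b_i$. Its inner product with $v$ is

$$
\prod_i\cosh(b_i/2)^{-1/2}\exp\{-\tfrac14\mu'^\top(I+e^B)^{-1}\mu'\}.
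$$

Hence $|\mu'|+\|B\|_F\le C\|v_\theta-v_{\theta'}\|$. This root density is $e^{-\mathcal D_\xi}v$ for $M=B$ and $h=(\int_0^1e^{tB/2}dt)^{-1}\mu'$. Take $b=q_\xi$ and apply Taylor's formula and (7).

**Lemma 3.** *For each $C_1$ there is $\eta>0$, independent of $p$, with the following property. Suppose $u_0\in L^2$ and the linear map $e:\mathcal Q\to L^2$ satisfy*

$$
\|u_0-v\|\le\eta,\qquad \|e(q)-qv\|\le\eta\|q\|_\phi,\qquad \|\mathcal D_\xi e(q)\|\le C_1|\xi|\|q\|_\phi .
$$

*Whenever $\|u-v_{\theta_0}\|<\eta$ for some $\theta_0$, the equations*

$$
\langle U_\theta u-u_0,e(q)\rangle=0\qquad(q\in\mathcal Q) \tag{10}
$$

*have a unique solution $\theta=\vartheta(u)$ with $\|u-v_\theta\|<10\eta$. The map $\vartheta$ is $C^1$, and $\Delta(\vartheta(u),\theta_0)\le8(\|u-v_{\theta_0}\|+\|u_0-v\|)$. At the solution, the form*

$$
J(q',q)=2\langle U_\theta u,\mathcal D_{\xi[q']}e(q)\rangle
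$$

*differs from $\langle q',q\rangle_\phi$ by at most $1/2$ in operator norm. If $g$ has derivative $\langle\cdot,a\rangle_\phi$ at $\theta$, and $q^*$ solves $J(\cdot,q^*)=\langle\cdot,a\rangle_\phi$, then*

$$
\Big|\frac d{dt}g(\vartheta(u))\Big|\le\|e(q^*)\|\cdot2\|\dot u\|. \tag{11}
$$

**Proof.** By (7),

$$
J(q',q)=\langle q'v,e(q)\rangle+2\langle U_\theta u-v,\mathcal D_{\xi[q']}e(q)\rangle .
$$

So $J$ is within $O(\eta)$ of the inner product whenever $\|u-v_\theta\|\le10\eta$.

Differentiating (10) shows that the score $q'$ of a moving solution satisfies $J(q',q)=2\langle U_\theta\dot u,e(q)\rangle$. Taking $q=q^*$ gives (11). Taking $q=q'$ gives $\|q'\|_\phi\le8\|\dot u\|$.

At $U_{\theta_0}^*u_0$, the point $\theta_0$ is a solution. Continue it along the segment $u_t$ to $u$ by the implicit function theorem. It travels a Fisher distance at most $16\eta$, so $\|u_t-v_{\theta_t}\|\le9\eta$ throughout. The Fisher metric is complete, being homogeneous, so the continuation reaches $u$.

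For uniqueness, let $\theta,\theta'$ be two solutions. Take $b$ from (9) and put $e_\theta=U_\theta^*e(b)$. By (8) and (9), $\|e_\theta-e_{\theta'}\|\le\sqrt2C_1\|b\|_\phi^2$. Since $\langle v_\theta,e_\theta\rangle=\langle v_{\theta'},e_{\theta'}\rangle$,

$$
0=\langle u,e_\theta-e_{\theta'}\rangle=\langle u-v_{\theta'},e_\theta-e_{\theta'}\rangle+\langle v_{\theta'}-v_\theta,e_\theta\rangle=(\tfrac12+O(\eta))\|b\|_\phi^2 .
$$

Thus $b=0$. ∎

### A.3 The Least Informative Density

We apply Huber's construction along each orbit of the flow $\varphi_t$ of $\xi_*$. With $k$ from (4), put

$$
f_0(y)=(1-\varepsilon)\sup_te^{-k|t|}\phi(\varphi_ty),\qquad \psi=\max(-k,\min(k,s)),
$$

$$
R=\tfrac12(y_1^2+y_2^2)=\xi_*^\top\nabla s,\qquad w=(k^2-s^2+2R)\,1_{\{|s|\le k\}} .
$$

**Lemma 4.** *(i) The function $f_0$ is a density in $\mathcal N_\varepsilon(0,I)$, equal to $(1-\varepsilon)\phi$ on $\{|s|\le k\}$. It is invariant under coordinate sign changes and under swapping $y_1,y_2$. Moreover, $\mathcal D_{\xi_*}\sqrt{f_0}=-\frac12\psi\sqrt{f_0}$ and $\int\psi^2f_0=I_\varepsilon$.*

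*(ii) For all $q\in\mathcal Q$, $\langle w,q\rangle_\phi=0$.*

*(iii) If $k\ge5$, then $\|\mathcal D_\xi(\psi\sqrt{f_0})\|\le C|\xi|$.*

**Proof.** (i) Along an orbit, $-\log\phi$ has the nondecreasing derivative $s$. The supremum is therefore attained at $t=0$ if $|s|\le k$, and otherwise where the orbit meets $\{s=k\operatorname{sign}s(y)\}$. Together with the symmetries of the flow, this gives all claims except the two integrals.

Put $c=(y_1^2-y_2^2)/2$, and define $\tau$ by $s=|c|\sinh\tau$, so that $R=|c|\cosh\tau$. The flow fixes $c$ and translates $\tau$. Under $\phi$, the pair $(c,\tau)$ has density $e^{-R}/(2\pi)$. Hence, for $t>0$, the measures $E_\phi[R^i;\,s\in dt]$, $i=0,1,2$, have densities

$$
K_0(t)/\pi,\qquad tK_1(t)/\pi,\qquad \{t^2K_0(t)+tK_1(t)\}/\pi . \tag{12}
$$

Under $f_0$, the density of $(c,\tau)$ on $\{|s|>k\}$ is $(1-\varepsilon)e^{-R_k-k(|\tau|-\tau_k)}/(2\pi)$, where $R_k=\sqrt{k^2+c^2}$ and $|c|\sinh\tau_k=k$. This region has mass $(1-\varepsilon)2K_1(k)/\pi$. The identity $-K_1'=K_0+K_1/t$ and (4) now give $\int f_0=1$ and $\int\psi^2f_0=I_\varepsilon$.

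(ii) By symmetry and independence, only $q=R-1$ needs checking. By (12),

$$
\tfrac\pi2\langle w,R-1\rangle_\phi=\int_0^k\{(k^2-t^2)(tK_1-K_0)+2t^2K_0\}\,dt=-\big[(k^2-t^2)tK_0\big]_0^k=0 .
$$

(iii) Write $y=(y',y'')$ with $y'\in\mathbb R^2$, so that $f_0=f_2(y')\phi(y'')$. Put $a_\pm=(y_1\pm y_2)/\sqrt2$. Up to a constant,

$$
-\log f_2=\min_t\{\tfrac12(e^ta_+^2+e^{-t}a_-^2)+k|t|\}.
$$

Its gradient is $(e^ta_+,e^{-t}a_-)$ at the minimising $t$. If $s>k$, then $t<0$ and $e^ta_+^2-e^{-t}a_-^2=2k$, so both coordinates are at most $|a_+|$ in size. By symmetry, $|\nabla\log f_2|\le\sqrt2|y'|$ everywhere.

Thus $\psi\sqrt{f_2}$ and its gradient are bounded by $C(1+|y'|^3)\sqrt{f_2}$. Integrating first over the standard normal $y''$ gives

$$
\|\mathcal D_\xi(\psi\sqrt{f_0})\|^2\le C|\xi|^2\int(1+R^4)f_2 .
$$

On $\{|s|>k\}$ we have $R\le R_ke^{|\tau|-\tau_k}$. Therefore

$$
\int R^4f_2\le24+\frac1{\pi(k-4)}\int R_k^4e^{-R_k}dc\le C. \qquad∎
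$$

## Appendix B: Proofs

**Proof of Lemma 1:** Take two densities $f,f'$ on the path. Let $\delta$ be the absolute difference of the two means of $T_n$, and let $\sigma,\sigma'$ be the standard deviations. The roots of the two product densities are at distance at most $h=\sqrt n\|\sqrt f-\sqrt{f'}\|$. Centre $T_n$ at the midpoint of its means and apply Cauchy–Schwarz to get $\delta\le h(\sigma+\sigma'+\delta)$.

Fix $M>\operatorname{MV}_\varepsilon(T,\mathcal K)$ and a large $n$. Summing over increasingly fine partitions gives

$$
|E_{f_{t_1}}T_n-E_{f_0}T_n|\le\sqrt M\int\sqrt{V_g(\theta_t)I(t)}\,dt .
$$

At the endpoints, consistency and vanishing variance force the means to converge to $g$. ∎

**Proof of Proposition 1:** Near $\Sigma$, the cross-block entries are smaller than $\lambda$, so (1) splits into blocks. The edge entry of a block is

$$
-\frac{S_{12}-\lambda}{S_{11}S_{22}-(S_{12}-\lambda)^2}.
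$$

Its influence function $\chi(x,y)$ is a nonzero multiple of that of $\hat r$ plus additive terms, so it is not additive. Hence there are bounded, compactly supported $a,b$ with zero integrals such that $c_0=\iint\chi(x,y)a(x)b(y)\,dx\,dy\ne0$. Scale them so that $f_\pm=f\pm a\otimes b$ are densities, where $f$ is the normal density of a block.

Define $H$ by drawing a fair sign and then drawing all blocks independently from $f_\pm$ with that sign. Every bivariate margin of $H$ equals that of $\Phi_\theta$. So the linear expansions of all plug-in entries remain valid under $F=(1-\varepsilon)\Phi_\theta+\varepsilon H$. With $N=p/2$, the asymptotic variance is $N\int\chi^2f+\varepsilon N(N-1)c_0^2$. ∎

**Proof of Theorem 1:** Apply Lemma 3 with $u_0=v$ and $e(q)=qv$, so that $\vartheta(v_\theta)=\theta$. In Steps 1 and 2, all implied constants are absolute.

*Step 1: bias.* Let $f\in\mathcal N_\varepsilon(\theta_0)$ be a density. Put

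$$
\theta=\vartheta(\sqrt f),\qquad u=U_\theta\sqrt f,\qquad v'=U_\theta v_{\theta_0},\qquad \sigma=u-\sqrt{1-\varepsilon}\,v'\ge0 .
$$

Then

$$
\|\sigma\|^2+2\sqrt{1-\varepsilon}\,\langle\sigma,v'\rangle=\varepsilon . \tag{13}
$$

Let $b$ be the score in the expansion (9) of $v'$. By Lemma 3, $\|b\|_\phi\le C\sqrt\varepsilon$. The positive measure $d\nu=\sigma v\,dy$ therefore has mass

$$
|\nu|\le\frac{\varepsilon}{2\sqrt{1-\varepsilon}}+C\sqrt\varepsilon\|b\|_\phi\le C\varepsilon . \tag{14}
$$

For any function $\chi$ and level $t\ge0$, Cauchy–Schwarz and (13) give

$$
\int\chi\,d\nu\le t|\nu|+\sqrt\varepsilon\,\|(\chi-t)_+\|_\phi .
$$

Let $\|q\|_\phi=1$ and $t_q=\beta(q)\ell+\sqrt{2\ell}$. By (6), $P_\phi(|q|>t_q+3x)\le2\varepsilon e^{-x}$. Hence

$$
\int|q|\,d\nu\le C\varepsilon\ell,\qquad \int q^2d\nu\le t_q^2|\nu|+C\varepsilon\ell . \tag{15}
$$

If $b\ne0$, equation (10) with $q=b/\|b\|_\phi$ reads

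$$
0=\sqrt{1-\varepsilon}\,\{\tfrac12\|b\|_\phi+O(\|b\|_\phi^2)\}+\int q\,d\nu .
$$

So $\Delta(\theta,\theta_0)\le\|b\|_\phi\le C\varepsilon\ell$. Substituting in (14) gives $|\nu|\le\varepsilon/2+C\varepsilon^{3/2}\ell$.

*Step 2: derivative.* For unit scores $q,q'$, (7) and (15) give

$$
J(q',q)=\langle q',q\rangle_\phi-\int q'q\,d\nu+O(\varepsilon\ell).
$$

Let $N$ be the operator on $\mathcal Q$ defined by the integral. By (15), $\|N\|_{op}\le C\varepsilon\ell^2$. Thus $q^*=a+Na+O(\varepsilon\ell)\|a\|_\phi$, and

$$
\|e(q^*)\|^2=(1+O(\varepsilon\ell))\|a\|_\phi^2+2\int a^2d\nu\le(1+C\varepsilon\ell^{3/2})\|a\|_\phi^2+\beta(a)^2\varepsilon\ell^2 . \tag{16}
$$

For a contrast, $\|a\|_\phi^2=V_g$ and $\beta(a)=2\gamma_g$.

Integrate (11) along great circles. For smooth $g$, the squared Lipschitz constant of $f\mapsto g(\vartheta(\sqrt f))$ on $\mathcal N_\varepsilon(\theta_0)$ is at most the supremum of the right side of (16) over $\Delta(\theta,\theta_0)\le C\varepsilon\ell$. That right side is convex in the gradient of $g$ and continuous in $\theta$. Mollifying $g$ and enlarging $C$ therefore extends the bound to locally Lipschitz $g$, with an essential supremum.

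Contrasts are locally Lipschitz. Optimality under rescaling gives $\operatorname{tr}(\Sigma T_\lambda(\Sigma))\le p$, so $\|T_\lambda(\Sigma)\|_{op}\le p\|\Sigma^{-1}\|_{op}$. On bounded sets the objective (1) is strongly convex, and $\Sigma$ enters it linearly.

*Step 3: the estimator.* As $m\to\infty$, the maps $\theta\mapsto\sqrt{\Pi_m\Phi_\theta}$ converge to $\theta\mapsto v_\theta$ in $C^1$ on compact sets. Indeed, along any $\theta_m\to\theta$, the maps and their partial derivatives converge pointwise. The upper limits of their norms do not exceed the limiting norms, because Markov kernels do not increase Fisher information. So the convergence holds in $L^2$.

It follows that $\theta\mapsto\vartheta(\sqrt{\Pi_m\Phi_\theta})$ tends to the identity in $C^1$ on compact sets. On any given ball it has, for large $m$, an inverse $\alpha_m$ that also tends to the identity in $C^1$.

For each $j$, define

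$$
\hat\theta_{n,j}=\alpha_m\big(\vartheta(\sqrt{\Pi_mF_n})\big)
$$

if $\Pi_mF_n\in\mathcal N_{2\varepsilon_0}(\theta)$ for some $\theta\in\mathcal K_j$, and $\hat\theta_{n,j}=(0,I)$ otherwise. Choose $m=m(j)$ so that Lemma 2 applies and $\alpha_m$ is within $1/j$ of the identity in $C^1$ on a ball containing all relevant values of $\vartheta$ in its interior.

The estimator takes values in a compact set. Hence $|g(\hat\theta_{n,j})|\le\|W\|_FB_j$, with $B_j$ independent of $\lambda$ and $W$. Let $j=j_n\to\infty$ so slowly that $(1+B_j)\rho_n\to0$ and $P(E_n^c)\to0$. Lemma 2 and Steps 1 and 2, applied to $g\circ\alpha_m$ at level $\varepsilon+1/j$, give (ii).

For fixed large $j$ and $\theta\in\mathcal K_{j-1}$, the estimator is locally a $C^1$, Fisher consistent function of the cell frequencies. Under $\Phi_\theta$ it is therefore asymptotically normal around $\theta$, uniformly in $\theta$. Its limiting covariance is at least the inverse information. By (16) at level $1/j$, it tends to that bound as $j\to\infty$. Slowing $j_n$ further gives (i). ∎

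**Proof of Theorem 2:** The functions $V_g$ and $\gamma_g$ are Lipschitz near $\mathcal K$, so (3) gives the upper bound.

For the lower bound, put $\kappa=\max_{\mathcal K}\kappa_g$ and fix $\eta\in(0,1)$. Choose an interior point $\theta_0$ with $\kappa_g(\theta_0)>(1-\eta)\kappa$. Let $\theta_t$, $0\le t\le t_1$, be the gradient curve of $g$ with unit Fisher speed. Put $\varsigma(t)=\frac d{dt}g(\theta_t)=V_g(\theta_t)^{1/2}$ and $\phi_t=\phi_{\theta_t}$.

In standardised coordinates, the score is $s_t=\frac12(y^\top B_ty-\operatorname{tr}B_t)$, with $\|B_t\|_{op}^2=\kappa_g(\theta_t)$. For small fixed $t_1$, the curve stays in $\mathcal K$, and some unit vector $x_0$ satisfies $(x_0^\top B_tx_0)^2\ge(1-\eta)\kappa$ throughout.

Let $\tau^2=2(1-\eta)\ell$. Obtain $h_t$ from $\phi_t$ by replacing the law of $x_0^\top Y$ with a fixed smooth density on $[-1,1]$, shifted by $\tau$. Take a smooth $\chi:[0,t_1]\to[0,1]$ that vanishes at the endpoints and has $\int\varsigma\chi\ge(1-\eta)\int\varsigma$. Set

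$$
f_t=\phi_t(1+r_t),\qquad r_t=\varepsilon\chi(t)(h_t/\phi_t-1).
$$

Then $f_t\in\mathcal N_\varepsilon(\theta_t)$, and $\int\phi_t\dot r_t^2=O(\varepsilon^2\tau^4e^{(\tau+1)^2/2})=o(\varepsilon)$. Here implied constants may depend on everything except $\varepsilon$ and $t$. The score of $f_t$ is $s_t+\dot r_t/(1+r_t)$, so

$$
I(t)=1-\int\phi_tr_t(s_t^2+2\dot s_t)+2\frac d{dt}\int\phi_tr_ts_t+o(\varepsilon).
$$

Under $h_t$, the mean of $s_t$ is $\frac12\tau^2x_0^\top B_tx_0+O(\tau)$, and the mean of $\dot s_t$ is $O(\tau^2)$. The first integral is therefore at least $\varepsilon\chi(t)\{(1-\eta)^3\kappa\ell^2-O(\ell^{3/2})\}$. The second is $O(\varepsilon\ell)$ and vanishes at the endpoints. Integration by parts gives

$$
\int\varsigma I\,dt\le\{1-((1-\eta)^4\kappa-o(1))\varepsilon\ell^2\}\int\varsigma\,dt .
$$

Lemma 1 and Cauchy–Schwarz give $\int\varsigma\le\operatorname{MV}_\varepsilon(T,\mathcal K)\int\varsigma I$. Since $\eta$ is arbitrary, the result follows. ∎

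**Proof of Theorem 3:** Put $u_0=\sqrt{f_0}$ and $I=I_\varepsilon$. By (4), $k\to\infty$, $k=O(\ell)$ and $I\to1$ as $\varepsilon\to0$. All estimates below are uniform in $p$ and in the contaminated density.

*Step 1: lower bound.* Let $\theta_t$ be the parameter of the standard normal distribution transported by $\varphi_t$, so that $\zeta(\theta_t)=t$. Move along a great circle from $v$ to $u_0$. Then transport $u_0$ by the flow for time $t_1$, and return along a great circle to $v_{\theta_{t_1}}$. By Lemmas 1 and 4,

$$
t_1\le\operatorname{MV}_\varepsilon(T)^{1/2}(t_1\sqrt I+2\pi).
$$

Let $t_1\to\infty$.

*Step 2: the functional.* Define $e(s)=\psi u_0$, and $e(q)=qv$ for $q\perp s$. We have

$$
\|\psi u_0-sv\|\le k\sqrt{2\varepsilon}+\|\psi-s\|_\phi=o(1).
$$

With (7) and Lemma 4(iii), this verifies the assumptions of Lemma 3 for small $\varepsilon$.

To check Fisher consistency, let $\tilde v_c$ be the root density of $N(0,\operatorname{diag}(c^2,c^2,1,\dots,1))$. By symmetry and independence, the equations $\langle\tilde v_c-u_0,e(q)\rangle=0$ reduce to the single one with $q=R-1$. At $c=1$, its left side is $O(\sqrt\varepsilon)$ and has derivative $1$. So it has a root $c=1+O(\sqrt\varepsilon)$.

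Hence $\vartheta(v_\theta)$ is obtained by multiplying the first two rows of $L_\theta$ by $c$. This diffeomorphism of the parameter space preserves $\zeta$. Composing with its inverse makes $\vartheta$ Fisher consistent without changing $\zeta\circ\vartheta$. In Steps 3 and 4, $\vartheta$ denotes the uncorrected map.

*Step 3: the key inequality.* For $f\in\mathcal N_\varepsilon(\theta_0)$, define $u,v',\sigma,b$ as in the proof of Theorem 1. Again $\|b\|_\phi\le C\sqrt\varepsilon$, and (13) holds. Put $r=u-u_0$. We claim that

$$
J(s,s)\ge I+\tfrac14k^2\|r\|^2 . \tag{17}
$$

By Lemma 4, $2\mathcal D_{\xi_*}(\psi u_0)=(w-k^2)u_0$. Its inner product with $u_0$ is $I$, by skew-adjointness. Since $u$ and $u_0$ are unit vectors, $\langle r,u_0\rangle=-\frac12\|r\|^2$. Therefore

$$
J(s,s)=I+\tfrac12k^2\|r\|^2+\int ru_0w .
$$

On $\{|s|\le k\}$, which supports $w$, we have $u_0=\sqrt{1-\varepsilon}\,v$ and

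$$
r=\sigma+\sqrt{1-\varepsilon}\,(v'-v). \tag{18}
$$

Insert (9). The term linear in $b$ vanishes by Lemma 4(ii), and $\|w\|_\phi\le Ck^2$. Thus

$$
J(s,s)\ge I+\tfrac12k^2\|r\|^2+\int\sigma u_0w-Ck^2\|b\|_\phi^2 . \tag{19}
$$

As $\sigma,w\ge0$, this proves (17) if $b=0$. Otherwise put

$$
q=b/\|b\|_\phi,\qquad E=\{|s|\le k/2,\ |q|\le k\},\qquad S=\int_E\sigma v\le\sqrt\varepsilon .
$$

By (6), $\|q1_{E^c}\|_\phi=o(1)$. Also $\|e(q)-qv\|=o(1)$. So the equation $\langle r,e(q)\rangle=0$ implies $|\int_Erqv|\le o(1)\|r\|$. On the other hand, (18) and (9) give

$$
\int_Erqv\ge-kS+(\tfrac12-o(1))\|b\|_\phi .
$$

It follows that $\|b\|_\phi\le3kS+o(1)\|r\|$. Because $k^2S\le k^2\sqrt\varepsilon=o(1)$,

$$
\|b\|_\phi^2\le o(1)(S+\|r\|^2).
$$

Finally, $w\ge3k^2/4$ on $E$, so $\int\sigma u_0w\ge k^2S/2$. Substituting both bounds in (19) proves (17).

*Step 4: nuisance parameters.* Let $J_0$ be $J$ with $u$ replaced by $u_0$, so that $J-J_0=O(\|r\|)$. Let $q\perp s$. Parity under coordinate sign changes gives

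$$
J_0(s,q)=\langle e(s),e(q)\rangle=0 .
$$

By the same parity, the linear form $\xi\mapsto\langle u_0,\mathcal D_\xi e(s)\rangle$ involves only $M_{12}$ and $M_{21}$. By the swap symmetry, it is a multiple of $M_{12}+M_{21}=2\langle q_\xi,s\rangle_\phi$. Hence $J_0(q,s)=0$ as well.

By (8), the parameter $\zeta$ has $a=s$. Write $q^*=\alpha(s+q)$ with $q\perp s$. Here $\alpha=J(q^*,q^*)>0$. The equation $J(q,q^*)=0$ gives

$$
\tfrac12\|q\|_\phi^2\le J(q,q)=-J(q,s)\le C\|r\|\|q\|_\phi .
$$

So $\|q\|_\phi\le C\|r\|$. The equation $J(s,q^*)=1$ then gives $1/\alpha=J(s,s)+O(\|r\|^2)$. By (17),

$$
\|e(q^*)\|^2=\alpha^2(I+\|q\|_\phi^2)\le\frac{I+C\|r\|^2}{\{I+(k^2/4-C)\|r\|^2\}^2}\le\frac1I
$$

once $k$ exceeds an absolute constant. By (11), $f\mapsto\zeta(\vartheta(\sqrt f))$ is $I^{-1/2}$-Lipschitz on every $\mathcal N_\varepsilon(\theta_0)$.

Now repeat Step 3 of the proof of Theorem 1. At stage $j$, use the Fisher consistent functional constructed at level $\varepsilon+1/j$. Since $I_{\varepsilon+1/j}\to I_\varepsilon$, the resulting estimator is $\sqrt n$-consistent at the model and has $\operatorname{MV}_\varepsilon\le1/I_\varepsilon$. ∎

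**Proof of Theorem 4:** Let $\psi$ be the identity clipped at $\pm k$, and put $I=I_\varepsilon$. Huber's density $f_0$ equals $(1-\varepsilon)\phi$ on $[-k,k]$ and has $-f_0'/f_0=\psi$. By (5), it lies in $\mathcal N_\varepsilon(0)$ and satisfies $\int\psi^2f_0=I$. The lower bound follows as in Step 1 of the previous proof, with translations as the flow.

For the upper bound we allow $\varepsilon\le0.251$, to leave room for Lemma 2. Then (5) gives $k>0.7$.

*Step 1: possible centres.* For a density $f$ in some $\mathcal N_\varepsilon(\theta)$, let $\Lambda(f)=[c-\delta,c+\delta]$ be the convex hull of the compact set $\{\theta:f\in\mathcal N_\varepsilon(\theta)\}$. Since $f\ge(1-\varepsilon)\max(\phi_{c-\delta},\phi_{c+\delta})$, we have $2(1-\varepsilon)\Phi(\delta)\le1$. Hence $\delta<0.44$.

Put $w_t(x)=(k^2-(x-t)^2)_+$. We claim that, for every $t\in\Lambda(f)$,

$$
\int_{t-k}^{t+k}f\ge I,\qquad \int\sqrt{(1-\varepsilon)\phi_tf}\;w_t\ge(1-\varepsilon)\int\phi_tw_t=k^2-I . \tag{20}
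$$

This is immediate if $\delta=0$. Otherwise translate so that $t=0$, and hence $|c|\le\delta$. Then $f\ge(1-\varepsilon)\phi e^{h}$, where

$$
h(x)=cx+\delta|x-c|-\tfrac12(c^2+\delta^2).
$$

Let $X$ be symmetric with density at most $1/(2\delta)$. Then $|X|$ stochastically dominates the uniform law on $[0,\delta]$, so

$$
E|X-c|=E\max(|X|,|c|)\ge(c^2+\delta^2)/(2\delta).
$$

Thus $Eh(X)\ge0$. By Jensen's inequality, $Ee^{h(X)}\ge1$ and $Ee^{h(X)/2}\ge1$.

Apply this to the densities proportional to $\phi1_{[-k,k]}$ and to $\phi w_0$. For both, the reciprocal of the maximum is at least

$$
\int_{-0.7}^{0.7}(1-x^2/0.49)(1-x^2/2)\,dx=0.8876>2\delta .
$$

This proves (20).

*Step 2: one-step functionals.* Define

$$
S_t(f)=t+I^{-1}\int\psi(x-t)f(x)\,dx .
$$

By the first inequality in (20), $t\mapsto S_t(f)$ is nonincreasing on $\Lambda(f)$.

The second inequality in (20) is linear in $\sqrt f$, so it persists along great-circle arcs. By Cauchy–Schwarz it implies $\int fw_t\ge k^2-I$, that is, $\int\psi^2(x-t)f\le I$. Differentiating $S_t$ along the arc therefore gives

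$$
|S_t(f)-S_t(f')|\le I^{-1/2}d(f,f')\qquad\text{if }t\in\Lambda(f)\cap\Lambda(f'). \tag{21}
$$

*Step 3: chains.* Let $d^*$ be the infimum of $\sum_id(f^i,f^{i+1})$ over finite chains of densities in which consecutive members share a neighbourhood $\mathcal N_\varepsilon(\cdot)$. We claim that

$$
d^*(\phi_\theta,\phi_{\theta'})\ge\sqrt I\,|\theta-\theta'| . \tag{22}
$$

Let $\theta<\theta'$ and take a chain $f^0=\phi_\theta,\dots,f^N=\phi_{\theta'}$. Consecutive intervals $\Lambda_i=\Lambda(f^i)$ overlap. Starting from $(i,t)=(0,\theta)$, alternate two moves:

1. Replace $i$ by the last index whose interval contains $t$.
2. Replace $t$ by $\min(\theta',\max\Lambda_i)$.

Suppose $i<N$ after the first move. Then $\bigcup_{l>i}\Lambda_l$ is an interval that contains $\theta'$ and meets $\Lambda_i$. It therefore contains the new value of $t$, and the next first move increases $i$. So the process ends at $(N,\theta')$.

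The quantity $S_t(f^i)$ goes from $\theta$ to $\theta'$. Second moves do not increase it, and first moves are bounded by (21). The triangle inequality for $d$ gives (22).

Following McShane (1934), set

$$
T(f)=\inf_\theta\{\theta+I^{-1/2}d^*(f,\phi_\theta)\}.
$$

By (22), $T(\phi_\theta)=\theta$. Moreover, $T$ is $I^{-1/2}$-Lipschitz for $d$ on each $\mathcal N_\varepsilon(\theta)$, and so $|T-\theta|\le\pi/\sqrt I$ there.

*Step 4: the estimator.* Fix a large $j$ and construct $T$ at level $\varepsilon+1/j$. Extend it by zero off its domain, and truncate it at a level above its values on the neighbourhoods with $|\theta|\le j$. Let $T_n^a$ be $a$ plus the estimator of Lemma 2 computed from the shifted observations $X_i-a$. For $F\in\mathcal N_\varepsilon(\theta)$ and $|a-\theta|\le j$, its scaled standard deviation is at most $I_{\varepsilon+1/j}^{-1/2}+o(1)$, uniformly.

Let $M_n$ and $M$ be the sample and population medians. Let $\chi$ be a smooth density on $[-j/2,j/2]$ with $\int|\chi'|\le C/j$. The estimator

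$$
\tilde T_n=\int\chi(M_n-a)\,T_n^a\,da
$$

is translation equivariant.

Put $D_n=\sup_x|F_n(x)-F(x)|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $ED_n^2\le C/n$, and the event $D_n\le n^{-1/4}/2$ fails with probability at most $2e^{-\sqrt n/2}$. On this event, for large $n$, the bound $F\ge(1-\varepsilon)\Phi_\theta$ gives $|M_n-M|\le CD_n$. Also $|T_n^a-\theta|\le C$ for all $|a-\theta|\le j$. Hence

$$
\Big|\tilde T_n-\int\chi(M-a)\,T_n^a\,da\Big|\le CD_n/j .
$$

Take $\frac12\{\tilde T_n(X)-\tilde T_n(-X)\}$ and truncate it to $[-n,n]$. The exceptional event contributes $o(1/n)$ to its variance. By Minkowski's inequality, its scaled standard deviation is at most $I_{\varepsilon+1/j}^{-1/2}+C/j+o(1)$, uniformly for bounded $\theta$.

If $F$ is symmetric about $\theta$, so is the law of the untruncated estimator. The bias after truncation is then $O(ne^{-\sqrt n/2})$. Letting $j=j_n\to\infty$ sufficiently slowly completes the proof. ∎
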